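# On the Local Minima of Bilinear Least Squares: An Exact Uniqueness Condition for Inputs with Uncorrelated Rows

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The local minima of the least squares cost of a system of bilinear equations are studied. For random inputs with uncorrelated zero mean rows, the limiting cost has a unique local minimum, up to scaling and for every nonzero true solution, if and only if the row covariances are positive definite and their pairwise relative condition numbers are at most 9. For general inputs that distinguish rank-one matrices, a coordinate-free number $\rho$ is introduced and $\rho\le3$ is shown to be sufficient. This condition contains the sharp restricted isometry bound for rank-one problems, and it admits inputs that violate that bound in every coordinate system. For $\rho<3$, uniqueness is also proved for finite data with small enough noise. Exact examples are given.**

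## I. INTRODUCTION

Models that are linear in each of two parameter vectors, such as Hammerstein models, are usually fitted by local search. It is therefore important to know which inputs produce a cost with only one local minimum.

Let $n,m\ge2$. Nonzero vectors $x^*\in\mathbf R^m$ and $y^*\in\mathbf R^n$ are to be recovered from $n\times m$ matrices $A(i)$ and observations

$$d_i=y^{*T}A(i)x^*+v_i,\qquad i=1,\dots,N,\tag{I.1}$$

by minimizing

$$J_N(x,y)=\frac1N\sum_{i=1}^N\big(d_i-y^TA(i)x\big)^2.\tag{I.2}$$

Unless stated otherwise, the $A(i)$ are independent copies of a matrix $A$ with finite second moments. The noise is i.i.d., independent of the inputs, with mean zero and variance $\sigma_v^2$. Put $X^*=y^*x^{*T}$ and $\langle A,Z\rangle=\operatorname{tr}(A^TZ)$. Then $J_N$ converges almost surely to

$$J(x,y)=Q(yx^T-X^*)+\sigma_v^2,\qquad Q(Z)=\mathbf E\langle A,Z\rangle^2.\tag{I.3}$$

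We write $Q(\cdot,\cdot)$ for the associated symmetric bilinear form.

Call a quadratic form $Q$ *admissible* if it is positive on all nonzero matrices of rank at most two. Every such matrix is a difference of two rank-one matrices, so without admissibility even the global minimum fails to be unique for some $X^*$. Let $\alpha$ and $\beta$ be the minimum and maximum of $Q(Z)/\|Z\|_F^2$ over these matrices, and let $\kappa=\beta/\alpha$. The usual restricted isometry constant is $(\kappa-1)/(\kappa+1)$.

Bai and Liu [1, Theorem 2.1] proved that $J$ has a unique minimum when the entries of $A$ are independent and zero mean, with variances constant along each row or along each column. Later results come from low-rank matrix recovery. For entrywise weights, Zhu et al. [15] allowed a weight ratio of $1.5$ in a regularized problem, and gave a symmetric $2\times2$ counterexample for ratios above 3. The condition $\kappa<3$ was proved sufficient in [14] for symmetric rank-one problems and in [12] for the present problem. McRae and Zhang [9] give the extension to all ranks with sharp noise dependence.

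The constant 3 is optimal in the worst case, but $\kappa$ does not decide whether a given input is good. Other criteria include a complexity metric for entrywise weights [13], and an upper isometry bound imposed only on the tangent space at the truth, with threshold about $1.42$ [8]. Neither is an exact criterion.

Section II gives a necessary and sufficient condition for inputs with uncorrelated rows. In the setting of [1] it reads $\sigma_{jk}\sigma_{lp}\le3\sigma_{jp}\sigma_{lk}$, where $\sigma_{jk}>0$ is the standard deviation of entry $(j,k)$. Section III treats all admissible inputs through a number $\rho\le\kappa$, and then treats finite data. Section IV contains examples.

## II. A SPECIAL CASE: UNCORRELATED ROWS

The cost depends only on $yx^T$, so uniqueness is understood up to the scaling $(cx,y/c)$. A local minimum is *spurious* if $yx^T\ne X^*$. It is *strict* if all nearby pairs with a different product have larger cost. The form $Q$ is *benign* if $J$ has no spurious local minimum for any nonzero $x^*,y^*$. A *second-order point* has zero gradient and positive semidefinite Hessian.

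Let $a_j^T$ be row $j$ of $A$ and let $\Sigma_j=\mathbf E\,a_ja_j^T$. We say that the rows are *uncorrelated* if $\mathbf E\,a_ja_l^T=0$ for $j\ne l$. Entries within a row may be correlated. When all $\Sigma_j>0$, define

$$\Delta=\max_{j,l}\frac{\lambda_{\max}(\Sigma_l^{-1}\Sigma_j)}{\lambda_{\min}(\Sigma_l^{-1}\Sigma_j)}.\tag{II.4}$$

Thus $\log\Delta$ is the diameter of $\{\Sigma_j\}$ in Hilbert's projective metric [2].

*Theorem 2.1:* Assume that the rows of $A$ are uncorrelated. Then $Q$ is benign if and only if

$$\Sigma_j>0\ \text{ for all }j\qquad\text{and}\qquad\Delta\le9.$$

If all $\Sigma_j>0$ and $\Delta>9$, spurious local minima exist for a nonempty open set of pairs $(x^*,y^*)$.

By transposition, the same holds for uncorrelated columns. The proof uses two lemmas, which do not assume uncorrelated rows.

Put $G=Q(yx^T-X^*,\cdot)$. A pair $(x,y)$ is stationary exactly when $G(hx^T+yk^T)=0$ for all $h,k$. At such a pair,

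$$J(x+tk,y+th)-J(x,y)=t^2\big[Q(hx^T+yk^T)+2G(hk^T)\big]+O(t^3).\tag{II.5}$$

For $x$ linearly independent of $x^*$, we eliminate $y$ as in variable projection [5] and set

$$F(t)=\min_{h\in\mathbf R^n}Q\big(h(x+tx^*)^T-X^*\big).\tag{II.6}$$

If $Q$ is admissible, the minimizer $y(t)$ is unique, both $y(t)$ and $F(t)$ are rational without real poles, and $F>0$.

*Lemma 2.1:* Let $Q$ be admissible.

1. At a second-order point with $yx^T\ne X^*$, we have $yx^T\ne0$, and $x,x^*$ are linearly independent.
2. At a spurious local minimum, there are $t_1<t_2$ with $F'(t_1)<0<F'(t_2)$.
3. Conversely, if $x,x^*$ are independent and such $t_1<t_2$ exist, then $J$ restricted to $\operatorname{span}(x,x^*)\times\mathbf R^n$ has a spurious local minimum.

*Proof:* If $y=0$, take $h=\epsilon y^*$ and $k=x^*$. The bracket in (II.5) becomes $\epsilon^2Q(y^*x^T)-2\epsilon Q(X^*)$, which is negative for small $\epsilon>0$. The case $x=0$ is symmetric. If $x\neq0$ is parallel to $x^*$, then $yx^T-X^*=hx^T$ for some $h$. Stationarity gives $Q(hx^T)=G(hx^T)=0$, so $yx^T=X^*$. This proves 1).

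At a spurious local minimum, $y=y(0)$, and continuity of $y(t)$ shows that $F$ has a local minimum at $0$. The choice $h=y^*/t$ gives $F(t)=O(t^{-2})$ at infinity, so $F$ is not constant. Hence $F'$ has finitely many zeros, and 2) follows.

In 3), $F$ has a local minimum at some $t_0\in(t_1,t_2)$. Every vector of the plane near $x+t_0x^*$ is a multiple of $x+tx^*$ with $t$ near $t_0$. So $(x+t_0x^*,y(t_0))$ is a local minimum of the restricted cost. It is spurious because $F(t_0)>0$. ■

Now let $q$ be a positive definite form on $\mathbf R^{2\times2}$. The determinant is a quadratic form of signature $(2,2)$. Hence there are linear coordinates $z=z(M)$ in which

$$q(M)=\sum_{i=1}^4z_i^2,\qquad\det M=\sum_{i=1}^4\gamma_iz_i^2,\qquad\gamma_1\ge\gamma_2>0>\gamma_3\ge\gamma_4.\tag{II.7}$$

Define

$$r(q)=\max\left\{\frac{\gamma_1+\gamma_2+\gamma_3}{\gamma_2},\ \frac{\gamma_2+\gamma_3+\gamma_4}{\gamma_3}\right\}.\tag{II.8}$$

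Replacing $\det$ by $-\det$ exchanges the two ratios. Therefore $r(q)$ is unchanged by scaling $q$ and by changes of basis in $x$ and $y$. Also $r(q)\ge1$, since $\gamma_1+\gamma_3\ge\gamma_2+\gamma_4$.

*Lemma 2.2:* The form $q$ is benign if and only if $r(q)\le3$. If $r(q)>3$, some true pair has a strict spurious local minimum.

*Proof:* Let $\Gamma=\operatorname{diag}(\gamma_i)$. The rank-one matrices form the smooth hypersurface $\mathcal C=\{z\ne0:z^T\Gamma z=0\}$. The map $(x,y)\mapsto yx^T$ is continuous and open from pairs of nonzero vectors onto $\mathcal C$. By Lemma 2.1, it suffices to study local minima of $\|z-z^*\|^2$ on $\mathcal C$, for $z^*\in\mathcal C$.

A stationary point $z\ne z^*$ satisfies $z-z^*=\nu\Gamma z$ with $\nu\ne0$. After changing the sign of $\det$ and relabeling if necessary, $\nu>0$. Put $\theta_i=\nu\gamma_i$. If $z+w\in\mathcal C$, then $2w^T\Gamma z=-w^T\Gamma w$, so

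$$\|z+w-z^*\|^2-\|z-z^*\|^2=\sum_i(1-\theta_i)w_i^2.\tag{II.9}$$

Suppose that $z$ is a local minimum. The tangent space $(\Gamma z)^\perp$ contains a nonzero vector supported on the first two coordinates. Hence (II.9) forces $\theta_2\le1$. This step is standard for trust-region problems [7], [11].

We now use the fact that $z^*$ also lies on $\mathcal C$. Since $z_i^*=(1-\theta_i)z_i$, we have $\sum\theta_iz_i^2=0$ and $\sum\theta_i(1-\theta_i)^2z_i^2=0$. Thus $\sum\theta_i^3z_i^2=2\sum\theta_i^2z_i^2$, and

$$\sum_i\theta_i(\theta_i-\theta_1)(\theta_i-\theta_3)z_i^2=(2-\theta_1-\theta_3)\sum_i\theta_i^2z_i^2.\tag{II.10}$$

Every term on the left is nonpositive. It follows that $\theta_1+\theta_3\ge2\ge2\theta_2$.

Suppose both inequalities are equalities. Then $\theta_2=1$ and $\theta_1>2$, so (II.10) gives $z_2=0$. Hence $z_1\ne0$, because $z\in\mathcal C$. There are arbitrarily small $w=(w_1,w_2,0,0)$ with $w_1\ne0$ and

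$$\theta_1(z_1+w_1)^2+w_2^2=\theta_1z_1^2.$$

For these, $z+w\in\mathcal C$ and (II.9) is negative, a contradiction. Therefore $\gamma_1+\gamma_3>2\gamma_2$, and $r(q)>3$.

Conversely, let $r(q)>3$. We may assume $\gamma_1+\gamma_3>2\gamma_2$. Choose $\nu=2/(\gamma_1+\gamma_3)$, so that $\theta_1+\theta_3=2$ and $\theta_2<1$. Set

$$z=(\sqrt{-\theta_3},\,0,\,\sqrt{\theta_1},\,0),\qquad z^*=z-\nu\Gamma z=(\theta_1-1)(-z_1,0,z_3,0).$$

Both points lie on $\mathcal C$, and they are distinct. On the tangent space at $z$ we have $w_1^2=(1-2/\theta_1)w_3^2$. There the right side of (II.9) equals

$$\frac{2(\theta_1-1)}{\theta_1}w_3^2+(1-\theta_2)w_2^2+(1-\theta_4)w_4^2,$$

which is positive definite. So $z$ is a strict local minimum. ■

*Proof of Theorem 2.1:* Here $Q(Z)=\sum_j Z_{j\cdot}\Sigma_jZ_{j\cdot}^T$, where $Z_{j\cdot}$ is row $j$ of $Z$. So $Q$ is admissible exactly when all $\Sigma_j>0$, which we now assume.

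Keep two rows $j,l$ and restrict $x$ to a plane. Simultaneous diagonalization turns the resulting form into

$$q(M)=\lambda_1M_{11}^2+\lambda_2M_{12}^2+M_{21}^2+M_{22}^2,\tag{II.11}$$

where $\lambda_1\ge\lambda_2$ lie between the extreme eigenvalues of $\Sigma_l^{-1}\Sigma_j$. The numbers $\gamma_i$ are $\pm1/(2\sqrt{\lambda_1})$ and $\pm1/(2\sqrt{\lambda_2})$. Hence

$$r(q)=\sqrt{\lambda_1/\lambda_2}\le\sqrt\Delta.\tag{II.12}$$

Suppose that $J$ has a spurious local minimum, and take $t_1,t_2$ from Lemma 2.1. The minimization in (II.6) separates over the rows, so $F=\sum_jy_j^{*2}f_j$, where

$$f_j(t)=\min_{s\in\mathbf R}\|s(x+tx^*)-x^*\|_{\Sigma_j}^2.$$

By Carathéodory's theorem for cones in $\mathbf R^2$, the vector $(F'(t_1),F'(t_2))$ is a nonnegative combination of two of the vectors $(f_j'(t_1),f_j'(t_2))$. Call the coefficients $c_j^2$ and $c_l^2$; they are not both zero. By part 3) of Lemma 2.1, the problem on rows $j,l$ and the plane $\operatorname{span}(x,x^*)$, with true vectors $x^*$ and $(c_j,c_l)^T$, has a spurious local minimum. Lemma 2.2 and (II.12) give $\Delta>9$.

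Conversely, let $j,l$ attain $\Delta>9$. Change the basis of $\mathbf R^m$ so that $\Sigma_l=I$ and $\Sigma_j$ is diagonal, with its largest and smallest eigenvalues first. Let $M$ be the submatrix of $Z$ in rows $j,l$ and columns $1,2$. Then $Q(Z)\ge q(M)$, with equality exactly when $Z$ vanishes outside $M$. Moreover $r(q)=\sqrt\Delta>3$. Padding the example of Lemma 2.2 with zeros gives a strict spurious local minimum $X$ for $Q$.

Finally, choose a small compact neighborhood of $X$ among rank-one matrices that excludes $X^*$ and on whose boundary the cost exceeds the cost at $X$. Both properties survive small changes of $X^*$, so an interior local minimum persists. ■

The last argument also shows that, for these true pairs, $J_N$ almost surely has a local minimum bounded away from $X^*$ for all large $N$.

*Corollary 2.1:* Let the entries of $A$ be uncorrelated and zero mean, with standard deviations $\sigma_{jk}$. Then $Q$ is benign if and only if all $\sigma_{jk}>0$ and

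$$\sigma_{jk}\sigma_{lp}\le3\,\sigma_{jp}\sigma_{lk}\qquad\text{for all }j,l,k,p.$$

This is Theorem 2.1 with diagonal $\Sigma_j$. With positive variances, the hypothesis of [1, Theorem 2.1] is a special case of $\Delta=1$.

In [1], nonzero means are removed by centering the data. The next result says exactly when this is needed for a common mean and variance.

*Corollary 2.2:* Let the entries of $A$ be independent, with common mean $\mu$ and variance $\sigma^2>0$. The uncentered form $Q$ is benign if and only if $nm\mu^2\le8\sigma^2$.

*Proof:* We have $Q(Z)=\sigma^2\|Z\|_F^2+\mu^2(\mathbf 1^TZ\mathbf 1)^2$. Orthogonal changes of basis turn this into $\sigma^2\|Z\|_F^2+nm\mu^2Z_{11}^2$, for which $\Delta=1+nm\mu^2/\sigma^2$. ■

## III. GENERAL CASES

We now drop the assumption on the rows. In part A, $Q$ may be any admissible quadratic form, not necessarily a second moment.

### A. A Coordinate-Free Condition

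For $P\in\mathbf R^{n\times2}$ and $R\in\mathbf R^{m\times2}$ of rank two, define a positive definite form on $\mathbf R^{2\times2}$ by

$$q_{P,R}(M)=\min\{Q(YR^T):Y\in\mathbf R^{n\times2},\ P^TY=M\},\tag{III.13}$$

and set

$$\rho(Q)=\sup_{P,R}r(q_{P,R}).\tag{III.14}$$

Unlike $\kappa$, this number is unchanged when $Q(Z)$ is replaced by $Q(UZV^T)$ with $U,V$ invertible. The value $r(q_{P,R})$ depends only on the ranges of $P$ and $R$. Swapping the columns of $P$ exchanges the two ratios in (II.8). So an upper bound on $\rho$ needs to be checked only for the first ratio.

*Lemma 3.1:* We have $1\le\rho(Q)\le\kappa(Q)$. If $Q\le Q'\le\lambda Q$ on matrices of rank at most two, then

$$\rho(Q')\le\rho(Q)+(\lambda-1)\kappa(Q).$$

*Proof:* Take $P,R$ with orthonormal columns. Then $\alpha\|M\|_F^2\le q_{P,R}(M)\le\beta\|M\|_F^2$. The Courant–Fischer theorem gives $1/(2\beta)\le|\gamma_i|\le1/(2\alpha)$. Hence $(\gamma_1+\gamma_3)/\gamma_2\le\kappa-1$.

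Likewise, the eigenvalues for $Q'$ satisfy $|\gamma_i|/\lambda\le|\gamma_i'|\le|\gamma_i|$. Either $\gamma_1'+\gamma_3'\le0$, and the first ratio is at most 1, or

$$\frac{\gamma_1'+\gamma_3'}{\gamma_2'}\le\frac{\lambda\gamma_1+\gamma_3}{\gamma_2}\le\rho(Q)-1+(\lambda-1)\kappa(Q).\qquad■$$

*Theorem 3.1:* Let $Q$ be admissible.

1. If $\rho\le3$, then $Q$ is benign.
2. If $\rho<3$, every second-order point of $J$ satisfies $yx^T=X^*$.
3. If $\rho>3$, there are a two-dimensional subspace $\Pi\subseteq\mathbf R^m$ and a true pair with $x^*\in\Pi$ such that $J$ restricted to $\Pi\times\mathbf R^n$ has a strict spurious local minimum.

In particular, $\rho\le3$ is necessary and sufficient when $m=2$.

*Proof:* 1) Suppose $(x,y)$ is a spurious local minimum. Put $R=(x,x^*)$, and give $\mathbf R^{n\times2}$ the inner product $(Y,Y')_R=Q(YR^T,Y'R^T)$. Take $t_1,t_2$ from Lemma 2.1. Writing $(1,t)$ for a row vector, let

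$$D_i=y(t_i)(1,t_i)-y^*(0,1),\qquad i=1,2.$$

Then $\|D_i\|_R^2=F(t_i)$. By optimality of $y(t_i)$, the matrix $D_i$ is orthogonal to every $h(1,t_i)$. Hence there is $g_i\in\mathbf R^n$ such that

$$(D_i,Y)_R=g_i^TY(-t_i,1)^T\qquad\text{for all }Y.$$

Choose $P$ of rank two whose range contains $g_1$ and $g_2$. Then both $D_i$ are orthogonal to every $Y_0$ with $P^TY_0=0$. Define

$$F_P(t)=\min_{u\in\mathbf R^2}q_{P,R}\big(u(1,t)-P^Ty^*(0,1)\big).$$

By (III.13), $F_P\le F$. Any $Y$ with $P^TY=u(1,t_i)-P^Ty^*(0,1)$ can be written as $D_i+h(1,t_i)+Y_0$ with $P^TY_0=0$. So $\|Y\|_R\ge\|D_i\|_R$, and $F_P(t_i)=F(t_i)>0$. In particular $P^Ty^*\ne0$.

The smooth function $F-F_P$ is nonnegative and vanishes at $t_1$ and $t_2$. Therefore $F_P'(t_1)<0<F_P'(t_2)$. By Lemma 2.1, $q_{P,R}$ is not benign, and Lemma 2.2 gives $\rho>3$.

2) Suppose $(x,y)$ is a second-order point with $D=yx^T-X^*\ne0$. Put $G=Q(D,\cdot)$ and $\ell=G/G(D)$. For $s>0$, let

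$$Q_s(Z)=Q(Z)+s\|Z-\ell(Z)D\|_F^2.$$

Then $Q_s(D,\cdot)=G$, so $(x,y)$ remains stationary for the cost built from $Q_s$. The bracket in (II.5) increases by $s\|hx^T+yk^T\|_F^2$. Since $x,y\neq0$, it is now positive definite on the subspace $h\perp y$. Every nearby pair can be rescaled to a nearby pair $(x+k,y+h)$ with $h\perp y$. So $(x,y)$ is a spurious local minimum for $Q_s$. But $\rho(Q_s)\le3$ for small $s$ by Lemma 3.1, contradicting 1).

3) Choose $P,R$ with $r(q_{P,R})>3$. Lemma 2.2 gives a true matrix $ab^T$ and a strict spurious minimum $uv^T$. By Lemma 2.1, $v$ and $b$ are independent. Let $Y$ be the minimizer in (III.13) for $M=uv^T-ab^T$, and write $Y=yv^T-y^*b^T$. Then $P^Ty=u$ and $P^Ty^*=a\neq0$. Put $x^*=Rb$ and $\Pi=\operatorname{range}R$. For $(v',y')$ near $(v,y)$,

$$Q\big(y'(Rv')^T-X^*\big)\ge q_{P,R}(P^Ty'v'^T-ab^T)\ge q_{P,R}(M)=Q\big(y(Rv)^T-X^*\big).$$

Equality forces $y'v'^T=yv^T$, by strictness and by uniqueness of $Y$. Thus $(Rv,y)$ is the required minimum. ■

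Restricting $x$ to a subspace cannot increase $\rho$. So, for all $n,m$, the condition $\rho\le3$ holds exactly when the problem remains benign under all homogeneous linear constraints on $x$. For general correlations and $m\ge3$, we do not claim that it is necessary for the unconstrained problem. The case $n=2$ is settled by transposing $A$.

Since $\rho\le\kappa$, Theorem 3.1 contains the criterion $\kappa<3$ of [12] for quadratic costs, applied in any coordinates. Spurious second-order points can exist at $\kappa=3$ [12]. Part 1) shows that they are never local minima of $J$.

### B. The Value of $\rho$ for Uncorrelated Rows

*Theorem 3.2:* If the rows are uncorrelated and all $\Sigma_j>0$, then $\rho=\sqrt\Delta$.

*Proof:* The rows and columns used in the converse part of Theorem 2.1 give $\rho\ge\sqrt\Delta$.

For the upper bound, fix $P,R$. Let $p_j^T$ be row $j$ of $P$, and put $S_j=(R^T\Sigma_jR)^{-1}$. The eigenvalue ratio of each $S_l^{-1}S_j$ is at most $\Delta$. Let $[\cdot,\cdot]$ be the inner product on linear functionals dual to $q_{P,R}$. Maximizing over the rows of $Y$ separately gives

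$$[L,L]=\max_Y\{2\langle L,P^TY\rangle-Q(YR^T)\}=\sum_jp_j^TLS_jL^Tp_j.\tag{III.15}$$

The coordinates $z_i$ in (II.7) are orthonormal for this inner product. Put $\zeta_i=|\gamma_i|^{1/2}z_i$. The invertible linear map

$$M\mapsto\begin{pmatrix}\zeta_1+\zeta_3&\zeta_4+\zeta_2\\ \zeta_4-\zeta_2&\zeta_1-\zeta_3\end{pmatrix}$$

preserves the determinant. By the Frobenius–Dieudonné theorem [4], such a map is $M\mapsto U^TMV$ or $M\mapsto(U^TMV)^T$, with $U,V$ invertible. Changing the sign of $z_2$ transposes the displayed matrix, so we may assume the first form.

Write $U=(u,w)$, $V=(e,f)$, $u_j=p_j^Tu$ and $w_j=p_j^Tw$. Abbreviate $e^TS_jf$ to $S_j^{ef}$, and similarly for the other pairs. Computing the inner products of the four entries by (III.15) gives

$$\sum_ju_j^2S_j^{ef}=0,\qquad\sum_ju_j^2S_j^{ff}=\sum_jw_j^2S_j^{ee}=\gamma_2-\gamma_4,$$

$$s:=\sum_ju_jw_jS_j^{ef}=\gamma_1+\gamma_3=-\gamma_2-\gamma_4.$$

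The last two equalities come from the diagonal pair and the off-diagonal pair, respectively.

Let $\tau=(\sqrt\Delta-1)/(\sqrt\Delta+1)$. We claim the following inequality, which is of Birkhoff–Hopf type [2], [6]:

$$\omega_j\ge0,\quad\sum_j\omega_jS_j^{ef}=0\quad\Longrightarrow\quad\sum_j\omega_j\frac{(S_j^{ef})^2}{S_j^{ee}}\le\tau^2\sum_j\omega_jS_j^{ff}.\tag{III.16}$$

The cone of allowed $\omega$ is generated by vectors with at most two nonzero entries. The case of one entry is trivial. For two entries $j,l$, absorb the weights into the matrices, and choose coordinates with $S_j=\operatorname{diag}(\lambda,\mu)$ and $S_l=I-S_j$. The hypothesis then says $e\perp f$. By homogeneity, take $e=(\cos\phi,\sin\phi)^T$ and $f=(-\sin\phi,\cos\phi)^T$.

The right side of (III.16) is now $\tau^2$, and the left side is $(S_j^{ef})^2/(S_j^{ee}S_l^{ee})$. Put $\xi=\sqrt{\lambda(1-\mu)}$ and $\chi=\sqrt{\mu(1-\lambda)}$. Direct calculation and the Cauchy–Schwarz inequality give

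$$|S_j^{ef}|=|\sin\phi\cos\phi|\,|\xi^2-\chi^2|,\qquad S_j^{ee}S_l^{ee}\ge\sin^2\phi\cos^2\phi\,(\xi+\chi)^2,\qquad\xi+\chi\le1.$$

So the left side is at most $(\xi-\chi)^2$. Since $\xi^2/\chi^2\in[1/\Delta,\Delta]$, we have $|\xi-\chi|\le\tau(\xi+\chi)\le\tau$. This proves (III.16).

Taking $\omega_j=u_j^2$ and using Cauchy–Schwarz once more,

$$s^2\le\Big(\sum_jw_j^2S_j^{ee}\Big)\Big(\sum_ju_j^2\frac{(S_j^{ef})^2}{S_j^{ee}}\Big)\le\tau^2(\gamma_2-\gamma_4)^2.$$

As $\gamma_2-\gamma_4=2\gamma_2+s$, we obtain $s\le2\tau\gamma_2/(1-\tau)=(\sqrt\Delta-1)\gamma_2$. The first ratio in (II.8) is therefore at most $\sqrt\Delta$. ■

### C. Finite Data

Let the $A(i)$ and $v_i$ now be arbitrary. Define

$$Q_N(Z)=\frac1N\sum_i\langle A(i),Z\rangle^2,\qquad e_N(Z)=\frac1N\sum_iv_i\langle A(i),Z\rangle,\qquad\|Z\|_N=\sqrt{Q_N(Z)}.$$

Up to an additive constant, $J_N=Q_N(D)-2e_N(D)$ with $D=yx^T-X^*$. If $Q_N$ is admissible, write $\rho_N=\rho(Q_N)$ and $\kappa_N=\kappa(Q_N)$. Let $\eta$ be the maximum of $|e_N(Z)|/\|Z\|_N$ over nonzero $Z$ of rank at most two.

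*Theorem 3.3:* Let $Q_N$ be admissible with $\rho_N<3$. Every second-order point of $J_N$ satisfies

$$\|yx^T-X^*\|_N\le r_0:=\frac{20\kappa_N\eta}{3-\rho_N}.$$

If moreover $64\kappa_N^2\eta<(3-\rho_N)\|X^*\|_N$, then $J_N$ has exactly one second-order point up to scaling, and it is the global minimum.

*Proof:* Suppose a second-order point has $\|D\|_N>r_0$. Then

$$\vartheta:=\frac{\eta}{\|D\|_N}<\frac{3-\rho_N}{20\kappa_N}\le\frac1{10}.$$

Put $G=Q_N(D,\cdot)-e_N$. We have $G(D)\ge(1-\vartheta)\|D\|_N^2>0$, so we may set $\ell=G/G(D)$. We absorb the noise into the quadratic form by the Davidon–Fletcher–Powell update [3]:

$$Q'(Z)=Q_N(Z)-2\ell(Z)e_N(Z)+e_N(D)\ell(Z)^2.$$

Then $Q'(D,\cdot)=G$. Also $Q'=Q_N$ on all matrices $hx^T+yk^T$, because $\ell$ vanishes on them. By (II.5), our point is a second-order point of $Q'(yx^T-X^*)$.

For $Z$ of rank at most two, $|\ell(Z)|\le\frac{11}{9}\|Z\|_N/\|D\|_N$. Hence $|Q'(Z)-Q_N(Z)|\le4\vartheta Q_N(Z)$. So $Q'$ is admissible, and Lemma 3.1 gives

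$$\rho(Q')\le\rho_N+\frac{8\vartheta}{1-4\vartheta}\kappa_N<3.$$

This contradicts Theorem 3.1 and proves the error bound.

The additional hypothesis says $\|X^*\|_N>3.2\kappa_Nr_0$. Suppose two second-order points have distinct products $X_i=y_ix_i^T$. Then $\|X_i\|_N>2.2\kappa_Nr_0$. The functionals $G_i=Q_N(X_i-X^*,\cdot)-e_N$ satisfy $G_i(X_i)=0$, so

$$\|X_1-X_2\|_N^2=-G_1(X_2)-G_2(X_1).\tag{III.17}$$

Let $\Pi_y$ and $\Pi_x$ be the orthogonal projections onto $y_1^\perp$ and $x_1^\perp$, and put $Z=\Pi_yX_2\Pi_x$. Stationarity gives $G_1(X_2)=G_1(Z)$. Since $X_2$ has rank one,

$$\|Z\|_F\|X_2\|_F=\|\Pi_yX_2\|_F\|X_2\Pi_x\|_F\le\|X_1-X_2\|_F^2.$$

Consequently $\|Z\|_N\|X_2\|_N\le\kappa_N\|X_1-X_2\|_N^2$. Using $\eta\le r_0/10$,

$$|G_1(X_2)|\le(r_0+\eta)\|Z\|_N<\tfrac12\|X_1-X_2\|_N^2.$$

The same bound holds for $G_2(X_1)$, contradicting (III.17). Finally, a global minimum exists because the cost is coercive on the closed set of matrices of rank at most one. ■

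*Corollary 3.1:* Consider the random model of Section I, with $Q$ admissible and $\rho<3$. Let $A$ be zero mean and sub-Gaussian, with $\|\langle A,Z\rangle\|_{\psi_2}\le K\sqrt{Q(Z)}$ for all $Z$. Put $\hat\sigma^2=N^{-1}\sum v_i^2$. There is $C=C(K,\kappa)$ such that, if $u>0$ and

$$N\ge C\,\frac{n+m+u}{(3-\rho)^2},$$

then with probability at least $1-4e^{-u}$ the following holds for all true pairs. Every second-order point of $J_N$ satisfies

$$\sqrt{Q(yx^T-X^*)}\le\varepsilon_N:=\frac{C\hat\sigma}{3-\rho}\sqrt{\frac{n+m+u}{N}},$$

and this point is unique up to scaling whenever $\varepsilon_N<\sqrt{Q(X^*)}$.

*Proof:* We use the matrix deviation inequality [10, Section 9.1]. Let $B$ have $N$ independent isotropic rows of sub-Gaussian norm at most $K$, and let $T$ be a subset of the unit sphere with Gaussian width $w$. With probability at least $1-2e^{-u}$,

$$\sup_{t\in T}\big|\|Bt\|-\sqrt N\big|\le cK^2(w+\sqrt u),$$

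where $c$ is an absolute constant.

Whiten $A$ on the range of its covariance, and let $T$ represent the matrices of rank at most two with $Q(Z)=1$. A difference $W$ of two such matrices is a sum of two Frobenius-orthogonal matrices of rank at most two. Thus $Q(W)\le2\beta\|W\|_F^2$, and the Sudakov–Fernique inequality gives $w\le2\sqrt\kappa(\sqrt n+\sqrt m)$. Hence, on matrices of rank at most two,

$$\big|\sqrt{Q_N/Q}-1\big|\le c'K^2\sqrt{\kappa(n+m+u)/N}.$$

For $C$ large, it follows that $Q/2\le Q_N\le2Q$ there and $\kappa_N\le4\kappa$. By Lemma 3.1, also $3-\rho_N\ge(3-\rho)/2$.

Now condition on the noise and put $E=N^{-1}\sum v_iA(i)$. For fixed unit $x,y$, the variable $y^TEx$ has sub-Gaussian norm at most $cK\hat\sigma\sqrt{\beta/N}$. Take a union bound over $1/4$-nets of the two spheres, with at most $9^{n+m}$ pairs. With probability at least $1-2e^{-u}$,

$$\|E\|_{\rm op}\le c'K\hat\sigma\sqrt{\beta(n+m+u)/N}.$$

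On both events $\eta\le2\|E\|_{\rm op}/\sqrt\alpha$. Theorem 3.3 gives both conclusions after enlarging $C$. ■

For uncorrelated rows with $\Delta<9$, the constant $C$ depends only on $K$. Indeed, whitening $\Sigma_1$ and rescaling the rows gives $\kappa\le\Delta<9$, and it changes neither $K$ nor the conclusions. At a fixed signal-to-noise ratio, a number of equations of order $(n+m)/(9-\Delta)^2$ therefore suffices.

## IV. EXAMPLES

All values in this section are exact.

*Example 1:* Let $n=m$, and let the entries be independent and zero mean. Take $\sigma_{jk}^2=t>1$ for $j\le k$, and $\sigma_{jk}^2=1$ otherwise. For $j<l$, the ratio $\sigma_{jk}^2/\sigma_{lk}^2$ takes the two values $1$ and $t$. So $\Delta=t$, and $Q$ is benign exactly when $t\le9$.

After any changes of basis in $x$ and $y$, the new constants $\alpha,\beta$ satisfy $\alpha b_jc_k\le\sigma_{jk}^2\le\beta b_jc_k$ for some positive $b_j,c_k$. The product of the variances on the diagonal is $t^n$. Their product over $(2,1),\dots,(n,n-1),(1,n)$ is $t$. Hence $\kappa\ge t^{1-1/n}$ in every coordinate system. For $t=9$ and $n\ge3$, the criterion $\kappa<3$ never applies. The lower bound on the restricted isometry constant tends to $4/5$ as $n$ grows.

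*Example 2:* Let $n=m=2$ and $Q(Z)=\|Z\|_F^2+2c\det Z$, with $0\le c<1$. The entries have unit variance, and $\mathbf E\,a_{11}a_{22}=-\mathbf E\,a_{12}a_{21}=c$. Here

$$\gamma_1=\gamma_2=\frac1{2(1+c)},\qquad\gamma_3=\gamma_4=-\frac1{2(1-c)},\qquad\rho=2-\frac{1-c}{1+c}<2.$$

Thus $Q$ is benign for every such $c$. In every coordinate system, however, $\kappa\ge|\gamma_4|/\gamma_2=(1+c)/(1-c)$, which is unbounded.

*Example 3:* No failure of the normalized iterative algorithm was observed in the simulations of [1]. Take independent zero mean entries with variances $\left(\begin{smallmatrix}4&1\\1&4\end{smallmatrix}\right)$ and $x^*=y^*=(1,1)^T$, as in the symmetric example of [15]. Then $\Delta=16$. For the cost $J$, a least squares step sends a factor proportional to $(1,s)$ to one proportional to $(1,\varphi(s))$, where

$$\varphi(s)=\frac{(1+4s)(4+s^2)}{(1+4s^2)(4+s)}.$$

We have $\varphi(-1)=-1$ and $\varphi'(-1)=7/15$. So the alternating algorithm converges, from an open set of initial estimates, to the wrong product $\frac35\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$.

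*Example 4:* The simulations in [1] use $n=3$, $m=4$ and entries uniform on $[2,6]$. In Corollary 2.2 this gives $\mu=4$, $\sigma^2=4/3$ and $\Delta=145$. Without centering, these inputs produce spurious local minima for an open set of true pairs. After centering, $\Delta=1$ and there are none.

## REFERENCES

[1] Bai, E. W. and Y. Liu (2005), "On the least squares solutions of a system of bilinear equations", *Proc. 44th IEEE Conf. on Decision and Control*, pp. 1197-1202. Journal version: *Systems & Control Letters*, **55** (2006), pp. 466-472.

[2] Birkhoff, G. (1957), "Extensions of Jentzsch's theorem", *Trans. Amer. Math. Soc.*, **85**, pp. 219-227.

[3] Dennis, J. E. and J. J. Moré (1977), "Quasi-Newton methods, motivation and theory", *SIAM Review*, **19**, pp. 46-89.

[4] Dieudonné, J. (1949), "Sur une généralisation du groupe orthogonal à quatre variables", *Arch. Math.*, **1**, pp. 282-287.

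[5] Golub, G. H. and V. Pereyra (1973), "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate", *SIAM J. Numer. Anal.*, **10**, pp. 413-432.

[6] Hopf, E. (1963), "An inequality for positive linear integral operators", *J. Math. Mech.*, **12**, pp. 683-692.

[7] Martínez, J. M. (1994), "Local minimizers of quadratic functions on Euclidean balls and spheres", *SIAM J. Optim.*, **4**, pp. 159-176.

[8] McRae, A. D. (2026), "Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements", arXiv:2609.06146.

[9] McRae, A. D. and R. Y. Zhang (2026), "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO", arXiv:2604.19381.

[10] Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

[11] Wang, J., M. Song and Y. Xia (2021), "On local minimizers of generalized trust-region subproblem", arXiv:2108.13729.

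[12] Zhang, H., Y. Bi and J. Lavaei (2021), "General low-rank matrix optimization: geometric analysis and sharper bounds", *NeurIPS*, arXiv:2104.10356.

[13] Zhang, H., B. Yalcin, J. Lavaei and S. Sojoudi (2022), "A new complexity metric for nonconvex rank-one generalized matrix completion", arXiv:2204.02364.

[14] Zhang, R. Y., S. Sojoudi and J. Lavaei (2019), "Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery", *J. Mach. Learn. Res.*, **20**, arXiv:1901.01631.

[15] Zhu, Z., Q. Li, G. Tang and M. B. Wakin (2018), "Global optimality in low-rank matrix optimization", *IEEE Trans. on Signal Processing*, **66**, arXiv:1702.07945.
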